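# A short proof of asymptotic normality for genewise variance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a microarray measurement is needed for testing, but each gene has few replications and its own unknown mean. Fan, Feng and Niu (2010) estimated the variance function by smoothing certain synthetic responses, and proved that the resulting estimators are jointly asymptotically normal. We give a short proof of their theorem. Each synthetic response is an average of products of differences. This yields its variance in one line, and it yields one inequality that gives both the Lindeberg condition and the asymptotic independence of the estimators. The proof needs neither the covariance matrix of the responses nor any result from smoothing theory. It also lowers the moment assumption from order eight to order two. The argument extends to correlated replications, where it shows that the published asymptotic variance omits a term.

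## 1. Introduction

A microarray experiment records thousands of genes but repeats each of them only a few times. The sample variance of a single gene is then too noisy for testing, and information must be shared among genes. Fan, Feng and Niu (2010), henceforth FFN, share it through the model

$$
Y_{gi}=\alpha_g+\sigma(X_{gi})\varepsilon_{gi},\qquad g=1,\dots,N,\quad i=1,\dots,I. \tag{1}
$$

Here $Y_{gi}$ is a log-ratio, $X_{gi}$ is a log-intensity, the gene effects $\alpha_g$ are arbitrary, and $\sigma\ge0$ is an unknown function. The number $I\geq3$ of replications is fixed and $N\to\infty$. As in Neyman and Scott (1948), the gene effects cannot be estimated consistently.

The main theorem of FFN, their Theorem 1, states that $I$ local linear estimators of $\sigma^2(x)$ are nevertheless jointly asymptotically normal at the usual rate. Their proof first computes the covariance matrix of the squared residuals and transforms it into that of the synthetic responses. It then takes the bias and variance expansions from Fan and Gijbels (1996), uses a second smoothing argument for the covariances between estimators, and checks a Lyapunov condition of order four.

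We know of no other proof. The closest general theory concerns kernel regression for clustered data [Lin and Carroll (2000), Shimizu (2024)], where dependence within clusters of bounded size is known to have no first-order effect. Shimizu's limit theorem does not apply here. It requires that the variance of a response, given all covariates in its cluster, depend only on its own covariate, and the synthetic responses do not have this property.

Our proof starts from the observation that the synthetic response for replication $i$ is the average of $(Y_{gi}-Y_{gj})(Y_{gi}-Y_{gk})$ over pairs of other replications. When $X_{gi}$ is near $x$, this average is bounded by a square integrable variable that is independent of $X_{gi}$. Rare events that do not involve $X_{gi}$ therefore make a negligible contribution to the variance. One such event is that the bound is large, which gives the Lindeberg condition. Another is that a second replication falls near $x$, which gives asymptotic independence.

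The ingredients are classical. Products of differences were used by Grubbs (1948) to estimate the precision of measuring instruments, and linear equations in squared residuals were used by Rao (1970) to estimate unequal variances. Formula (A.2) below is a case of the U-statistic variance formula of Hoeffding (1948). We write the smoother in matrix form, as in Ruppert and Wand (1994), and center it at the population least squares line, as in White (1980). Our contribution is to combine these devices for model (1). The only central limit theorem we use is that of Lindeberg and Feller.

Section 2 defines the estimators and states the results. Section 3 compares them with the variance formulas of FFN, and Section 4 is a summary. The Appendix contains the conditions and the proofs. The main theorem needs only Lemma 1 and the proof that follows it.

## 2. The estimators and their limit distributions

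Throughout, the $X_{gi}$ are i.i.d. with density $f$, and $\mathbf X$ denotes the collection of all of them. The vectors $(\varepsilon_{g1},\dots,\varepsilon_{gI})$ are i.i.d., independent of $\mathbf X$, and normal with means zero, variances one and common correlation $\rho$. For a kernel $K$ and a bandwidth $h$, put

$$
n=I-1,\qquad u_{gi}=\frac{X_{gi}-x}{h},\qquad c_K=\int u^2K(u)\,du,\qquad d_K=\int K^2(u)\,du .
$$

Let $\sigma_1=\mathrm E\,\sigma(X_{gi})$ and $\sigma_2=\mathrm E\,\sigma^2(X_{gi})$. With $\bar Y_g=I^{-1}\sum_iY_{gi}$, the synthetic responses of FFN are

$$
Z_{gi}=\frac{I(I-1)(Y_{gi}-\bar Y_g)^2-\sum_{j=1}^I(Y_{gj}-\bar Y_g)^2}{(I-1)(I-2)} . \tag{2}
$$

### 2.1. Independent replications

The local linear estimator $\hat\eta_i^2(x)$ is the intercept $a_0$ of the minimizer of

$$
\sum_{g=1}^N K(u_{gi})(Z_{gi}-a_0-a_1u_{gi})^2 . \tag{3}
$$

We set it to zero if the minimizer is not unique, an event whose probability will tend to zero. Write $\boldsymbol\eta=(\hat\eta_1^2(x),\dots,\hat\eta_I^2(x))^T$ and $\mathbf e=(1,\dots,1)^T$, and define

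$$
v(t)=2\sigma^4(t)+\frac{4\sigma_2\sigma^2(t)}{n}+\frac{2\sigma_2^2}{n(n-1)} .
$$

Let $\boldsymbol\Sigma$ be the $I\times I$ matrix with diagonal entries $V_1$ and off-diagonal entries $V_2$, where

$$
V_1=\frac{d_K\,v(x)}{Nhf(x)},\qquad
V_2=\frac1{Nn^2}\Big\{4\sigma^4(x)-8\sigma_2\sigma^2(x)+\frac{2(n-2)}{n-1}\sigma_2^2\Big\}.
$$

This is the matrix of FFN, since the factor $4+4(I-1)(I-3)$ in their $V_1$ equals $4(I-2)^2$.

**Theorem 1.** *Let $\rho=0$, assume Conditions 1–4 of the Appendix, and put $b(x)=\frac12h^2c_K(\sigma^2)''(x)$. There is a nonrandom sequence $r_N=o(h^2)$ such that*

$$
\boldsymbol\Sigma^{-1/2}\big(\boldsymbol\eta-\{\sigma^2(x)+b(x)+r_N\}\mathbf e\big)\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I).
$$

This contains Theorem 1 of FFN, for their whole range of bandwidths. They assume $\mathrm E\,\sigma^8(X_{gi})<\infty$ and allow a random remainder $o_P(h^2)$. We need only $\mathrm E\,\sigma^2(X_{gi})<\infty$, which is already required to define $\boldsymbol\Sigma$.

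### 2.2. Correlated replications

For general $\rho$, FFN use the aggregated estimator $\hat\eta_A^2(x)$. It is the intercept obtained by minimizing the sum of (3) over $i$, and its target is the value at $x$ of

$$
\eta^2(t)=\sigma^2(t)-2\rho\sigma_1\sigma(t)+\rho\sigma_1^2 .
$$

Put $\tau=\sigma_2-\sigma_1^2$ and $\lambda=\sigma_2-\rho\sigma_1^2$, and define

$$
\Delta(t)=\rho^2\Big\{\frac{4\tau(\sigma(t)-\sigma_1)^2}{n}+\frac{2\tau^2}{n(n-1)}\Big\},
$$

$$
v_\rho(t)=2\{\eta^2(t)\}^2+\frac{4\lambda\eta^2(t)}{n}+\frac{2\lambda^2}{n(n-1)}+2\Delta(t).
$$

**Theorem 2.** *Let $-1/n\le\rho\le1$ and assume Conditions 1–4. Suppose that $\eta^2$ is twice differentiable at $x$, as it is when $\sigma(x)>0$, and put $\beta(x)=\frac12h^2c_K(\eta^2)''(x)$. There is a nonrandom sequence $r_N=o(h^2)$ such that*

$$
\sqrt{NIh}\,\{\hat\eta_A^2(x)-\eta^2(x)-\beta(x)-r_N\}\xrightarrow{D}\mathcal N\Big(0,\frac{d_Kv_\rho(x)}{f(x)}\Big). \tag{4}
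$$

*With the conditional mean as the center,*

$$
\sqrt{NIh}\,\{\hat\eta_A^2(x)-\mathrm E[\hat\eta_A^2(x)\mid\mathbf X]\}\xrightarrow{D}\mathcal N\Big(0,\frac{d_K\{v_\rho(x)-\Delta(x)\}}{f(x)}\Big). \tag{5}
$$

## 3. Comparisons

### 3.1. The off-diagonal term

Since $V_2/V_1=O(h)$, the value of $V_2$ plays no part in the limit in Theorem 1. This is why the covariance calculations of FFN can be avoided. Their proof also identifies $V_2$ as a second-order conditional covariance. For completeness we prove this too. It requires an additional condition on the bandwidth.

**Proposition 1.** *In the setting of Theorem 1, suppose that $\mathrm E\,\sigma^4(X_{gi})<\infty$ and let $i\ne j$. If $Nh^2\to\infty$, then*

$$
\operatorname{cov}(\hat\eta_i^2(x),\hat\eta_j^2(x)\mid\mathbf X)=V_2+o_P(1/N).
$$

*If $Nh^2\to0$, this covariance is zero with probability tending to one.*

### 3.2. The variance under correlation

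Theorem 3 of FFN centers $\hat\eta_A^2(x)$ at $\eta^2(x)+\beta(x)+o_P(h^2)$ and gives its variance as

$$
\frac{d_K}{NIhf(x)}\{2\sigma^4(x)-8\rho\sigma_1\sigma^3(x)+C_2\sigma^2(x)+C_3\sigma(x)+C_4\}+O(1/N), \tag{6}
$$

where, in our notation,

$$
\begin{aligned}
C_2&=\frac4n\big\{(1+\rho^2)\sigma_2+[(n-1)\rho+(2n-1)\rho^2]\sigma_1^2\big\},\\
C_3&=-\frac8n\big\{(n-2)\rho^2\sigma_1^3+(\rho+\rho^2)\sigma_1\sigma_2\big\},\\
C_4&=\frac{2}{n(n-1)}\big\{(1+\rho^2)\sigma_2^2+2(n-2)(\rho+\rho^2)\sigma_1^2\sigma_2+(n-2)(n-3)\rho^2\sigma_1^4\big\}.
\end{aligned}
$$

Collecting powers of $\sigma(x)$ shows that the expression in braces in (6) is $v_\rho(x)-\Delta(x)$. Hence (6) is the correct variance for the centering in (5). It is also correct for the centering of FFN when $\rho\tau=0$.

If $\rho\tau\ne0$, however, then $\Delta(x)>0$. When in addition $Nh^5=O(1)$, a remainder $o_P(h^2)$ is negligible on the scale $(Nh)^{-1/2}$, and the published statement contradicts (4). It should be replaced by (4). The missing term $\Delta(x)$ is the variance of $\mathrm E[Z_{gi}\mid\mathbf X]$ given $X_{gi}=x$. It arises because, under correlation, this conditional mean depends on the intensities of the other replications.

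**Remark 1.** A direct check is available for $I=3$, $\rho=1$ and $\sigma(x)=\sigma_1$. Given $X_{g1}=x$, identity (A.1) reads

$$
Z_{g1}=\varepsilon_{g1}^2\{\sigma_1-\sigma(X_{g2})\}\{\sigma_1-\sigma(X_{g3})\}.
$$

Its variance is $3\tau^2=v_\rho(x)$, whereas the braces in (6) give $2\tau^2$.

## 4. Summary

Once the synthetic responses are written as averages of products of differences, the asymptotic normality theorem of FFN follows from one variance formula, a Taylor expansion and the inequality (A.7). The proof uses only the second moment of $\sigma(X_{gi})$. Under correlation, only the mean and variance of a single response have to be recomputed, and this supplies the term missing from the published variance. We have not revisited the separate result of FFN on estimating $\rho$.

## Appendix

We work under four conditions.

1. The function $\sigma^2$ is twice differentiable at $x$.
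2. $K$ is a symmetric probability density, is bounded, and vanishes outside some interval $[-L,L]$.
3. The nonrandom bandwidth satisfies $h\to0$ and $Nh\to\infty$.
4. $0<\sigma_2<\infty$, and $f$ is continuous and positive at $x$.

The two positivity requirements are implicit in FFN, because $\boldsymbol\Sigma^{-1/2}$ is undefined without them. Everything else follows from their stated conditions.

We use the Lindeberg–Feller theorem in the following form. *For each $N$, let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be i.i.d. centered vectors in $\mathbb R^I$. Suppose that $N\operatorname{cov}(\boldsymbol\xi_1)\to\boldsymbol\Gamma$ and that $N\,\mathrm E[\xi_{1i}^2\mathbf 1\{|\xi_{1i}|>\delta\}]\to0$ for every $i$ and every $\delta>0$. Then $\sum_g\boldsymbol\xi_g\xrightarrow{D}\mathcal N(\mathbf 0,\boldsymbol\Gamma)$.* This is van der Vaart (1998, Proposition 2.27), together with the bound $\|\mathbf y\|^2\mathbf 1\{\|\mathbf y\|>\delta\}\le I\sum_iy_i^2\mathbf 1\{|y_i|>\delta/\sqrt I\}$.

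When only one gene is involved, we drop the index $g$. For fixed $i$, let $\sum'$ run over the $n(n-1)$ ordered pairs $(j,k)$ for which $i,j,k$ are distinct. Put

$$
U_j=\sigma(X_j)\varepsilon_j,\qquad M_i=\frac1n\sum_{j\ne i}U_j,\qquad P_i=\frac1{n(n-1)}{\sum}'U_jU_k .
$$

**Lemma 1.** *For every $\rho$,*

$$
Z_i=\frac1{n(n-1)}{\sum}'(U_i-U_j)(U_i-U_k)=U_i^2-2U_iM_i+P_i . \tag{A.1}
$$

*If $\rho=0$, then given $X_i=t$, the variable $Z_i$ has mean $\sigma^2(t)$ and variance $v(t)$.*

*Proof.* Let $D_j=Y_i-Y_j=U_i-U_j$, so that $D_i=0$, and let $\bar D=I^{-1}\sum_jD_j$. Then $Y_i-\bar Y=\bar D$ and $\sum_j(Y_j-\bar Y)^2=\sum_jD_j^2-I\bar D^2$. The numerator of (2) is therefore $I^2\bar D^2-\sum_jD_j^2=\sum'D_jD_k$. This proves (A.1).

For any i.i.d. variables $D_j$, $j\neq i$, with mean $\mu$ and variance $w$,

$$
\frac{{\sum}'D_jD_k}{n(n-1)}\quad\text{has mean }\mu^2\text{ and variance }\ \frac{4\mu^2w}{n}+\frac{2w^2}{n(n-1)} . \tag{A.2}
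$$

Indeed, with $d_j=D_j-\mu$ the average equals $\mu^2+\frac{2\mu}{n}\sum_{j\ne i}d_j+\frac1{n(n-1)}\sum'd_jd_k$, and the variables $d_j$ and $d_jd_k$ ($j<k$) are centered and pairwise uncorrelated.

If $\rho=0$, then conditionally on $(X_i,\varepsilon_i)$, formula (A.2) applies with $\mu=U_i$ and $w=\sigma_2$. Given $X_i=t$, the variable $U_i^2$ has mean $\sigma^2(t)$ and variance $2\sigma^4(t)$. The laws of total expectation and variance finish the proof. ∎

**Proof of Theorem 1.** Write $m=\sigma^2$ and $p(u)=(1,u)^T$. By (A.1), the vectors $(X_{gi},Z_{gi})_{i\le I}$ are i.i.d. over $g$.

*Step 1: reduction to a sum.* By Conditions 2 and 4,

$$
G=\int K(u)p(u)p(u)^Tf(x+hu)\,du\longrightarrow G_0=f(x)\operatorname{diag}(1,c_K),
$$

and $G_0$ is invertible. For large $N$, define the population least squares coefficients

$$
\theta=(\theta_0,\theta_1)^T=G^{-1}\int K(u)p(u)m(x+hu)f(x+hu)\,du .
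$$

Insert the expansion $m(x+hu)=m(x)+hm'(x)u+\frac12h^2m''(x)u^2+o(h^2)$, which is uniform on $|u|\le L$. The linear part is reproduced exactly, and $\int K(u)p(u)u^2du=(c_K,0)^T$. Hence

$$
\theta_0=m(x)+\tfrac12h^2c_Km''(x)+o(h^2),\qquad\theta_1\to0 . \tag{A.3}
$$

Let $R_{gi}=Z_{gi}-\theta^Tp(u_{gi})$. The definition of $\theta$, Lemma 1 and (A.3) give

$$
\mathrm E[K(u_{gi})p(u_{gi})R_{gi}]=0,\qquad
\sup_{|u|\le L}\big|\mathrm E[R_{gi}^2\mid u_{gi}=u]-v(x)\big|\to0, \tag{A.4}
$$

since the conditional second moment is $v(x+hu)+\{m(x+hu)-\theta^Tp(u)\}^2$. Put

$$
\hat G_i=\frac1{Nh}\sum_gK(u_{gi})p(u_{gi})p(u_{gi})^T,\qquad
T_i=\begin{pmatrix}T_{i0}\\T_{i1}\end{pmatrix}=\frac1{\sqrt{Nh}}\sum_gK(u_{gi})p(u_{gi})R_{gi}.
$$

The matrix $\hat G_i$ has mean $G$ and its entries have variance $O(1/(Nh))$, so $\hat G_i\to G_0$ in probability. By (A.4), $T_i$ is centered and

$$
\operatorname{var}(T_{il})\to f(x)v(x)\int u^{2l}K^2(u)\,du,\qquad l=0,1. \tag{A.5}
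$$

In particular, $T_i=O_P(1)$. With probability tending to one $\hat G_i$ is invertible, and the normal equations for (3) give

$$
\sqrt{Nh}\,\{\hat\eta_i^2(x)-\theta_0\}=(1,0)\hat G_i^{-1}T_i=T_{i0}/f(x)+o_P(1). \tag{A.6}
$$

*Step 2: joint normality.* We have $T_{i0}=\sum_g\xi_{gi}$ with $\xi_{gi}=(Nh)^{-1/2}K(u_{gi})R_{gi}$. For a single gene, let

$$
\chi_i=\mathbf 1\{|u_i|\le L\},\qquad H_i=1+\varepsilon_i^2+|\varepsilon_iM_i|+|P_i| .
$$

The variable $H_i$ involves neither $X_i$ nor $N$. It is square integrable, because each monomial in $M_i$ or $P_i$ contains each of the independent factors $\sigma(X_j)$ at most once. Since $\sigma$ and $f$ are bounded near $x$, (A.1) and (A.3) give a constant $C$ such that, for large $N$,

$$
|\xi_i|\le C(Nh)^{-1/2}\chi_iH_i,\qquad \mathrm E\chi_i\le Ch .
$$

Let $A_N$ be any events determined by the errors and by $(X_j)_{j\ne i}$, with $\mathrm P(A_N)\to0$. Then $\chi_i$ is independent of $H_i^2\mathbf 1_{A_N}$, and therefore

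$$
N\,\mathrm E[\xi_i^2\mathbf 1_{A_N}]\le C^3\,\mathrm E[H_i^2\mathbf 1_{A_N}]\to0 . \tag{A.7}
$$

First take $A_N=\{CH_i>\delta\sqrt{Nh}\}$. This event contains $\{|\xi_i|>\delta\}$, so the Lindeberg condition holds. Next take $A_N=\{\chi_j=1\}$ with $j\ne i$. Since $2|\xi_i\xi_j|\le\xi_i^2\chi_j+\xi_j^2\chi_i$, we get $N\,\mathrm E[\xi_i\xi_j]\to0$. Together with (A.5), the Lindeberg–Feller theorem yields

$$
(T_{10},\dots,T_{I0})^T\xrightarrow{D}\mathcal N\big(\mathbf 0,\,d_Kf(x)v(x)\mathbf I\big). \tag{A.8}
$$

By (A.6), $\sqrt{Nh}(\boldsymbol\eta-\theta_0\mathbf e)$ has a centered normal limit with covariance $\{d_Kv(x)/f(x)\}\mathbf I$. This matrix is positive definite and is the limit of $Nh\boldsymbol\Sigma$. Slutsky's lemma and (A.3) complete the proof. ∎

**Proof of Theorem 2.** We first compute the mean and variance of $Z_i$ given $X_i=t$. For $0\le\rho\le1$, represent the errors as $\varepsilon_j=\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_j$, where $\zeta,\zeta_1,\dots,\zeta_I$ are independent standard normal variables. Given also $(\zeta,\zeta_i)$, the differences $U_i-U_j$, $j\ne i$, are i.i.d. with mean and variance

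$$
\mu=\sigma(t)\varepsilon_i-\sigma_1\sqrt\rho\,\zeta,\qquad w=\lambda+\rho\tau(\zeta^2-1).
$$

The pair $(\mu,\zeta)$ is centered normal, with $\operatorname{var}(\mu)=\eta^2(t)$ and $\operatorname{cov}(\mu,\zeta)=\sqrt\rho\,(\sigma(t)-\sigma_1)$. Using $\operatorname{cov}(\mu^2,\zeta^2)=2\operatorname{cov}(\mu,\zeta)^2$, we obtain

$$
\mathrm E[\mu^2w]=\lambda\eta^2(t)+2\rho^2\tau(\sigma(t)-\sigma_1)^2,\qquad \mathrm E[w^2]=\lambda^2+2\rho^2\tau^2 .
$$

By (A.2), given $X_i=t$ the response $Z_i$ has mean $\mathrm E\mu^2=\eta^2(t)$ and variance

$$
\operatorname{var}(\mu^2)+\frac{4\,\mathrm E[\mu^2w]}{n}+\frac{2\,\mathrm E[w^2]}{n(n-1)}=v_\rho(t).
$$

Moments of a centered normal vector are polynomials in its covariances. Both formulas are thus polynomial identities in $\rho$, and they remain valid for $-1/n\le\rho<0$.

The derivation of (A.3)–(A.8) used $\rho=0$ only to identify $m$ and $v$. It therefore holds with $m=\eta^2$ and $v=v_\rho$. The normal equations for the aggregated estimator give

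$$
\sqrt{Nh}\,\{\hat\eta_A^2(x)-\theta_0\}=(1,0)\Big(\sum_i\hat G_i\Big)^{-1}\sum_iT_i=\frac1{If(x)}\sum_iT_{i0}+o_P(1), \tag{A.9}
$$

and (4) follows from (A.3) and (A.8).

For (5), take conditional expectations in (A.1):

$$
\mathrm E[Z_i\mid\mathbf X]=(1-\rho)\sigma^2(X_i)+\frac{\rho}{n(n-1)}{\sum}'\{\sigma(X_i)-\sigma(X_j)\}\{\sigma(X_i)-\sigma(X_k)\}.
$$

By (A.2) with $\mu=\sigma(t)-\sigma_1$ and $w=\tau$, this has variance $\Delta(t)$ given $X_i=t$. Now redefine $R_{gi}=Z_{gi}-\mathrm E[Z_{gi}\mid\mathbf X]$. Then (A.4) and (A.5) hold with $v=v_\rho-\Delta$. Step 2 applies with $H_i+\mathrm E[H_i\mid\mathbf X]$ in place of $H_i$, as this variable is square integrable and does not involve $X_i$. Finally, (A.9) holds with $\mathrm E[\hat\eta_A^2(x)\mid\mathbf X]$ in place of $\theta_0$, because the estimator is linear in the responses. This proves (5). ∎

**Proof of Proposition 1.** Write $s_k=\sigma^2(X_{gk})$. Given $\mathbf X$, distinct monomials in the $U$'s in (A.1) are uncorrelated. Matching those common to $Z_{gi}$ and $Z_{gj}$ gives

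$$
\Omega_g=\operatorname{cov}(Z_{gi},Z_{gj}\mid\mathbf X)=\frac4{n^2}\Big\{s_is_j-\frac{s_i+s_j}{n-1}\sum_ks_k+\frac1{(n-1)^2}\sum_{k<l}s_ks_l\Big\},
$$

where $k,l\notin\{i,j\}$. The mean of $\Omega_g$ given $X_{gi}=X_{gj}=x$ is the constant $NV_2$. Hence the i.i.d. variables $\Lambda_g=K(u_{gi})K(u_{gj})\Omega_g$ satisfy

$$
\mathrm E\Lambda_g=h^2\{f^2(x)NV_2+o(1)\},\qquad \mathrm E|\Lambda_g|+\mathrm E\Lambda_g^2=O(h^2).
$$

Let $a_{gi}=(1,0)\hat G_i^{-1}p(u_{gi})$. Then $a_{gi}=1/f(x)+o_P(1)$, uniformly over the genes with $|u_{gi}|\le L$. With probability tending to one,

$$
N\operatorname{cov}(\hat\eta_i^2(x),\hat\eta_j^2(x)\mid\mathbf X)=\frac1{Nh^2}\sum_ga_{gi}a_{gj}\Lambda_g .
$$

The bound on $\mathrm E|\Lambda_g|$ allows us to replace $a_{gi}a_{gj}$ by $1/f^2(x)$ with error $o_P(1)$. If $Nh^2\to\infty$, Chebyshev's inequality then gives the limit $NV_2$. If $Nh^2\to0$, the probability that some $\Lambda_g$ is nonzero is $O(Nh^2)$, which tends to zero. ∎
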